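# Self-tuning and instability of the Armijo rule in the unconstrained modified subgradient extragradient method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan, Qin and Cho proposed a subgradient extragradient method whose two step sizes differ by a factor $\beta$ and are chosen by an Armijo rule with tolerance $\eta$. We ask which step sizes this rule chooses in the long run, when there are no constraints, inertia or viscosity. On a bilinear game, for an explicit interval of tolerances, the exact version of the search contracts a fixed norm at every iteration by the factor of the best constant step size. Backtracking with ratio $\ell$ and a large enough trial step keeps the fraction $\ell^2$ of this guaranteed decrease in the squared norm. If $1\le\beta<2$, the exact steps converge to the best constant step size, again on an explicit interval of tolerances. The same holds for positive self-adjoint operators when $\beta=1$. If $\beta<2-\sqrt2$, $\eta$ is small and a finite-dimensional game is sufficiently ill-conditioned, then for almost every starting point the exact steps have no limit and the method is asymptotically faster than with any constant step size. For monotone Lipschitz operators, $\beta=1$ and a two-sided search, we prove a residual bound in which a small tolerance costs only a geometric transient.

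**Keywords** Variational inequality · Extragradient method · Armijo step size · Bilinear game · Optimal step size

**Mathematics Subject Classification (2010)** 47J20 · 47J25 · 65K15 · 37N40

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$ and let $M:\mathcal H\to\mathcal H$. We are concerned with the problem
$$\text{find } x^*\in C \text{ with } \langle Mx^*,x-x^*\rangle\ge0\quad\text{for all }x\in C.\tag{VIP}$$
The extragradient method of Korpelevich [1] and its subgradient version [2] are standard tools for (VIP). When no Lipschitz constant is available, their step sizes are often found by a line search, as in Khobotov [3].

Tan, Qin and Cho [4, Algorithm 3.2] multiply the second step size by a parameter $\beta$. For $C=\mathcal H$, the core of their iteration is
$$y_n=u_n-\lambda_nMu_n,\qquad z_n=u_n-\beta\lambda_nMy_n.\tag{1.1}$$
Following Cai, Dong and Peng [5], they take for $\lambda_n$ the first of $\delta,\delta\ell,\delta\ell^2,\dots$ that satisfies
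$$\lambda_n\langle My_n-Mu_n,y_n-z_n\rangle\le\frac\eta2\left(\|u_n-y_n\|^2+\|y_n-z_n\|^2\right).\tag{1.2}$$
Their experiments on a linear problem with an interior solution show that the speed depends on $\beta$. Their convergence theorems do not say how.

The usual analysis of a rule such as (1.2) bounds each step separately. For $\beta=1$ and an $L$-Lipschitz operator, it gives $\lambda_n\ge\min\{\delta,\ell\sqrt\alpha/L\}$ with $\alpha=\eta/(2-\eta)$. The resulting iteration bounds grow like $1/\eta$, which suggests that a cautious tolerance makes the method slow. This leads to our question:

*Which step sizes does (1.2) actually choose in the long run, and how do they depend on $\eta$ and $\beta$?*

The closest earlier results concern gradient descent on a quadratic. Akaike [6] showed that the steps of steepest descent approach a two-cycle; see [7] for Hilbert spaces. From these works we take the idea of following the normalized spectral measure of the residual. Dai and Yang [8] designed a gradient step that converges to the best constant one. Chaotic step sizes of faster gradient methods are studied in [9], and Hall [10] analyzed how error control drives Runge–Kutta steps to the stability boundary. For extragradient methods on bilinear problems, Zhang and Yu [11] optimized constant parameters, and Wu, Zheng, Cai and Luo [12] obtained faster rates from prescribed schedules that use $L$. Parameter-free extragradient methods with backtracking are analyzed in [13]. We know of no earlier result identifying the limiting step size of an extragradient line search.

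We answer the question for the iteration $u_{n+1}=z_n$. A search is called *exact* if it gives equality in (1.2), which is the limiting case $\ell\to1$ of backtracking. Each result holds on a parameter range stated in the theorem.

- For monotone Lipschitz operators, $\beta=1$ and a two-sided search, the factor $1/\eta$ leaves the leading term of the residual bound (Theorem 3.1).
- On bilinear games, the exact search is at least as fast as the best constant step size, although it uses no spectral information. Backtracking loses at most a factor $\ell^2$ in the guaranteed decrease (Theorem 3.2).
- On bilinear games with $\beta\ge1$, and for positive self-adjoint operators with $\beta=1$, the exact steps converge to the best constant step size. The limit does not depend on $\eta$ (Theorem 3.3).
- On finite-dimensional games, this equilibrium can lose local stability precisely for $\beta<2-\sqrt2$. When it does, the exact search beats every constant step size from almost every starting point (Theorem 3.4).

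Section 2 collects the tools. Section 3 contains the theorems and proofs, Section 4 gives two examples, and Section 5 concludes.

## 2 Preliminaries

An operator $M$ is *monotone* if $\langle Mx-My,x-y\rangle\ge0$ for all $x,y$. A bilinear game $\min_v\max_w\langle v,Kw\rangle$, with or without linear terms, leads to an affine operator whose linear part $S(v,w)=(Kw,-K^*v)$ satisfies $S^*=-S$.

Let $A$ be bounded and self-adjoint, with spectral resolution $E$. The *spectral measure* of a vector $x$ is $\langle E(\cdot)x,x\rangle$. If a bounded operator $R$ commutes with $A$ and $R^*R=h(A)$, then the spectral measure of $Rx$ is $h$ times that of $x$. We also use the weak sequential compactness of the probability measures on a compact interval.

For $0<k<4$, put
$$P(t)=1-kt(1-t).$$
This polynomial is positive, has its minimum at $1/2$, and satisfies
$$P(t)-P(t')=k(t-t')(t+t'-1).\tag{2.1}$$
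Since $P(t)-kt=1-k+k(1-t)^2$, we have
$$P(t)\ge kt\qquad\text{if }k\le1.\tag{2.2}$$

**Lemma 2.1** (Stable manifold theorem, see [14]) *Let $F$ be a $C^1$ map near a fixed point $r^*\in\mathbb R^d$. Suppose that $DF(r^*)$ is invertible and has no eigenvalue of modulus one. Then $r^*$ has a neighborhood $N$ such that all points whose forward orbits stay in $N$ lie on a $C^1$ submanifold. Its dimension is the number of eigenvalues inside the unit circle.*

## 3 Main results

We study the following scheme.

---
**Algorithm 3.1**

**Initialization:** Choose $\eta\in(0,1)$, $\beta\in(0,2)$ and $u_0\in\mathcal H$.

**Step 1.** If $Mu_n=0$, stop.

**Step 2.** Choose $\lambda_n>0$ so that the points (1.1) satisfy (1.2). The *backtracking search* takes the first admissible number among $\delta,\delta\ell,\delta\ell^2,\dots$, where $\delta>0$ and $\ell\in(0,1)$. The *exact search* takes a number giving equality in (1.2).

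**Step 3.** Put $u_{n+1}=z_n$, increase $n$ and return to Step 1.

---

With backtracking, this is [4, Algorithm 3.2] for $C=\mathcal H$ without the inertial and viscosity terms. It also describes the projected steps near a solution in the interior of $C$, where both projections are inactive. The core of [4, Algorithm 3.4] is obtained by replacing $(\beta,\eta,\delta)$ with $(1/\beta,\beta\eta,\beta\delta)$.

Throughout,
$$k=(2-\beta)^2,\qquad \alpha=\frac{\eta\,\big(1+(1-\beta)^2\big)}{(2-\beta)(2-\eta\beta)}.\tag{3.1}$$
For fixed $\beta$, the number $\alpha$ increases with $\eta$ and tends to $0$ with it. We consider three settings.

- **(C1)** $\beta=1$, and $M$ is monotone and $L$-Lipschitz with a nonempty zero set $\Omega$.
- **(C2)** $Mx=S(x-p)$, where $S$ is bounded and $S^*=-S$.
- **(C3)** $\beta=1$, and $Mx=S(x-p)$, where $S$ is bounded, self-adjoint and positive semidefinite.

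### 3.1 Monotone operators

Write $g_n=Mu_n$ and $e_n=Mu_n-My_n$. For $\beta=1$ we have $u_n-y_n=\lambda_ng_n$ and $z_n-y_n=\lambda_ne_n$. Hence (1.2) is equivalent to
$$\|e_n\|^2\le\alpha\|g_n\|^2,\qquad \alpha=\frac{\eta}{2-\eta}<1.\tag{3.2}$$

**Theorem 3.1** *Assume (C1) and let $\ell\in(0,1]$. Suppose that every step satisfies (3.2) and*
$$\|e_n\|\ge\ell\sqrt\alpha\,\|g_n\|\quad\text{or}\quad\lambda_n\ge1/L.\tag{3.3}$$
*Put $d_n=\operatorname{dist}(u_n,\Omega)$. Then, for every $m\ge0$,*
$$\sum_{n\ge m}\|Mu_n\|^2\le\frac1{\ell^2}\left(\frac{L^2d_0^2}{1-\alpha}+(1-\ell^2\alpha)^m\,\frac{\|Mu_0\|^2}{\alpha}\right).\tag{3.4}$$
*If also $\|Mx\|\ge\mu\operatorname{dist}(x,\Omega)$ for all $x$ and some $\mu>0$, then $V_n=d_n^2+\frac{1-\alpha}{\alpha L^2}\|Mu_n\|^2$ satisfies*
$$V_{n+1}\le\left(1-\frac{\ell^2(1-\alpha)}{(L/\mu)^2+(1-\alpha)/\alpha}\right)V_n.\tag{3.5}$$

*Proof* Put $h=My_n$. For $p\in\Omega$, monotonicity gives $\langle h,y_n-p\rangle\ge0$. Therefore
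$$\|z_n-p\|^2\le\|u_n-p\|^2-2\lambda_n^2\langle g_n,h\rangle+\lambda_n^2\|h\|^2,$$
and so
$$d_{n+1}^2\le d_n^2-\lambda_n^2\big(\|g_n\|^2-\|e_n\|^2\big).\tag{3.6}$$
Next we use the residual estimate of Gorbunov, Loizou and Gidel [15]. We have the identity
$$\|g_{n+1}\|^2=\|g_n\|^2+\|g_{n+1}-h\|^2-\|e_n\|^2+2\langle g_{n+1}-g_n,h\rangle.$$
The last term is nonpositive by monotonicity, and $\|g_{n+1}-h\|\le L\lambda_n\|e_n\|$. Thus
$$\|g_{n+1}\|^2\le\|g_n\|^2+(\lambda_n^2L^2-1)\|e_n\|^2.\tag{3.7}$$
Write $\|e_n\|^2=\vartheta\alpha\|g_n\|^2$ with $\vartheta\in[0,1]$, and put $t=\lambda_n^2L^2$. Combining (3.6) and (3.7) gives
$$V_{n+1}-V_n\le-\frac{1-\alpha}{L^2}\big((1-\vartheta)t+\vartheta\big)\|g_n\|^2\le-\frac{\ell^2(1-\alpha)}{L^2}\|g_n\|^2,\tag{3.8}$$
since (3.3) means that $\vartheta\ge\ell^2$ or $t\ge1$. The error bound now yields (3.5).

Let $\Sigma_m$ be the left side of (3.4) and let $B=L^2d_0^2/(\ell^2(1-\alpha))$. Summing (3.8) from $m$ and using $d_m\le d_0$, we obtain
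$$\Sigma_m-B\le\frac{\|g_m\|^2}{\ell^2\alpha}=\frac{\Sigma_m-\Sigma_{m+1}}{\ell^2\alpha}.$$
Hence $\Sigma_{m+1}-B\le(1-\ell^2\alpha)(\Sigma_m-B)$ and $\Sigma_0-B\le\|g_0\|^2/(\ell^2\alpha)$. This proves (3.4). ∎

**Remark 3.1**

- By (3.6), sufficiently large steps fail the test. By continuity an exact step exists, and it satisfies (3.3) with $\ell=1$.
- If $M$ is affine, then $e_n$ is linear in the step size. So backtracking with $\delta\ge1/L$ satisfies (3.3).
- If $M$ is nonlinear and $\ell<1$, finitely many bisections between an accepted and a rejected trial achieve (3.3). We do not claim (3.3) for plain backtracking in this case.
- Bounding each step separately gives $L^2d_0^2/(\ell^2\alpha(1-\alpha))$ in (3.4) and the factor $1-\ell^2\alpha(1-\alpha)\mu^2/L^2$ in (3.5). For large $m$, respectively large $L/\mu$, Theorem 3.1 gains the factor $1/\alpha$.

### 3.2 Comparison with the best constant step size

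Under (C2) or (C3), we choose $p$ to be the zero of $M$ nearest to $u_0$. Let $A=S^*S$ under (C2) and $A=S$ under (C3). From now on we assume that the support of the spectral measure of $Mu_0$ is bounded away from $0$ and is not a single point.

Denote the endpoints of this support by $\mu^2<L^2$ under (C2) and by $\mu<L$ under (C3), and put $\kappa=L/\mu$. In finite dimensions, for almost every $u_0$, these $\mu$ and $L$ are the extreme nonzero singular values of $S$.

We divide the spectral variable by the sum of the two endpoints. The new endpoints $a<b$ satisfy $a+b=1$. Let $\nu_n$ be the spectral measure of $Mu_n$ in this variable, normalized to mass one. The remaining notation is as follows.

| | $j$ | $a$ | $\lambda_*$ | $\tau_n$ |
|---|---|---|---|---|
| (C2) | $1$ | $\dfrac1{1+\kappa^2}$ | $\sqrt{\dfrac{2-\beta}{\beta(\mu^2+L^2)}}$ | $(\lambda_n/\lambda_*)^2$ |
| (C3) | $2$ | $\dfrac1{1+\kappa}$ | $\dfrac1{\mu+L}$ | $\lambda_n/\lambda_*$ |

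Finally, put $\rho_*=(1-kab)^{j/2}$.

**Lemma 3.1** *Assume (C2) or (C3).*

*(i) The test (1.2) is equivalent to $\tau_n^j\int s^j\,d\nu_n\le\alpha$, and equality holds in one exactly when it holds in the other.*

*(ii) One iteration multiplies the spectral measures of $Mu_n$ and $u_n-p$ by $P(\tau_ns)^j$. In particular, all $\nu_n$ have the same support.*

*(iii) For a constant step size $\lambda$, we have $\lim_n\|u_n-p\|^{1/n}\ge\rho_*$, with equality only for $\lambda=\lambda_*$.*

*Proof* Put $\lambda=\lambda_n$ and $R=I-\beta\lambda S+\beta\lambda^2S^2$. Then $u_{n+1}-p=R(u_n-p)$ and $g_{n+1}=Rg_n$. Under (C3), assertions (i) and (ii) follow at once from (3.2) and $R=P(\lambda S)$.

Under (C2), the vector $e_n=\lambda Sg_n$ is orthogonal to $g_n$, and $z_n-y_n=\lambda((1-\beta)g_n+\beta e_n)$. So (1.2) reads
$$\beta(2-\eta\beta)\|e_n\|^2\le\eta\big(1+(1-\beta)^2\big)\|g_n\|^2.$$
Since $\|e_n\|^2/\|g_n\|^2=\frac{2-\beta}{\beta}\tau_n\int s\,d\nu_n$, this is (i). Assertion (ii) follows from
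$$R^*R=I-\beta(2-\beta)\lambda^2A+\beta^2\lambda^4A^2=P\!\left(\tfrac{\beta\lambda^2}{2-\beta}A\right).$$

For a constant step, (ii) and the convexity of $P$ show that the limit in (iii) is $\max\{P(\tau a),P(\tau b)\}^{j/2}$. We have $P(a)=P(b)=1-kab$ and $a<1/2<b$. Hence $P(\tau a)>P(a)$ for $\tau<1$ and $P(\tau b)>P(b)$ for $\tau>1$. ∎

Thus $\lambda_*$ is the best constant step size and $\rho_*$ is its convergence factor. The next theorem shows that the exact search attains this factor at every iteration.

**Theorem 3.2** *Assume (C2) and $2ab<\alpha\le1/2$. Put*
$$\omega=\frac{1-2\alpha}{\alpha-2ab}\ge0,\qquad W_n=\|u_n-p\|^2+\frac{\omega\,\|Mu_n\|^2}{\mu^2+L^2}.$$

*(i) The backtracking search with $\delta\ge\lambda_*$ satisfies*
$$W_{n+1}\le\big(1-\ell^2(1-\rho_*^2)\big)W_n.$$

*(ii) The exact search satisfies*
$$W_{n+1}\le\big(\rho_*^2-\gamma(\tau_n-1)^2\big)W_n,\qquad\gamma=\frac{ka^2}{1+\omega a}.$$
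*Consequently $\|u_n-p\|=O(\rho_*^n)$, and $\|u_n-p\|=o(\rho_*^n)$ unless $\lambda_n\to\lambda_*$.*

*Proof* Write $U_n=\|u_n-p\|^2$, $X_n=\|g_n\|^2/(\mu^2+L^2)$, $\tau=\tau_n$ and $\alpha_n=\tau\int s\,d\nu_n\le\alpha$. Then $U_n=X_n\int s^{-1}d\nu_n$, and Lemma 3.1 gives
$$U_{n+1}=U_n-k\tau(1-\alpha_n)X_n,\qquad X_{n+1}=X_n\Big(1-k\alpha_n+k\tau^2\!\int s^2d\nu_n\Big).\tag{3.9}$$
On $[a,b]$ we have $s^2\le s-ab$ and $ab/s\le1-s$. Hence, for every $\vartheta\ge0$,
$$W_{n+1}-(1-\vartheta kab)W_n\le kX_n\,\Phi,\tag{3.10}$$
where
$$\Phi=-\tau(1-\alpha_n)+\omega\big(\alpha_n(\tau-1)-ab\,\tau^2\big)+\vartheta\Big(1-\frac{\alpha_n}\tau\Big)+\vartheta\omega ab.$$
Take $\vartheta=\alpha_n/\alpha\le1$ and substitute $\omega\alpha=1-2\alpha+2\omega ab$. This gives the identity
$$\Phi=-\Big(\frac\alpha\tau+\omega ab\Big)(\tau-\vartheta)^2-(1-\vartheta)\big((1-\alpha)\tau+\vartheta\omega ab\big)\le0.\tag{3.11}$$

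(i) Recall that $kab=1-\rho_*^2$. If the first trial is rejected, then $\lambda_n/\ell$ fails the test. So $\vartheta>\ell^2$, and (3.10) and (3.11) give the claim.

If the first trial is accepted, then $\tau\ge1$, and we use (3.10) with $\vartheta=1$. Now $\Phi$ is affine in $\alpha_n$ with slope $\tau-1/\tau+\omega(\tau-1)\ge0$. It is therefore at most its value at $\alpha_n=\alpha$, which is nonpositive by (3.11).

(ii) Here $\vartheta=1$ and $\alpha/\tau=\int s\,d\nu_n\ge a$. Also $W_n\le(1/a+\omega)X_n$. The inequality follows from (3.10) and (3.11). It shows that $W_n/\rho_*^{2n}$ is nonincreasing, and that it tends to zero if $\sum_n(\tau_n-1)^2=\infty$. ∎

Since $2ab<2/\kappa^2$, each $\alpha\le1/2$ is covered for all sufficiently ill-conditioned games. For $\beta=1$, the condition $\alpha\le1/2$ means $\eta\le2/3$.

### 3.3 Convergence of the step sizes

Put $\sigma=\alpha^{1/j}$. For a probability measure $\nu$ on $[a,b]$, let
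$$T(\nu)=\sigma\Big(\int s^jd\nu\Big)^{-1/j}\in[\sigma/b,\ \sigma/a],\qquad T_n=T(\nu_n).$$
By Lemma 3.1, the exact search chooses $\tau_n=T_n$. It can approach $\lambda_*$ only if $a\le\sigma\le b$. Apart from the two endpoints, this necessary condition is also sufficient when $\beta\ge1$.

**Theorem 3.3** *Assume either (C2) with $1\le\beta<2$, or (C3). Let $a<\sigma<b$.*

*(i) The exact search satisfies $\lambda_n\to\lambda_*$ and $\|Mu_{n+1}\|/\|Mu_n\|\to\rho_*$.*

*(ii) For every $\varepsilon>0$ there is $\ell_0<1$, depending only on $\varepsilon,\kappa,\eta,\beta$, such that the backtracking search with $\ell\ge\ell_0$ and $\delta\ge1/\mu$ satisfies $\limsup_n|\lambda_n/\lambda_*-1|\le\varepsilon$.*

We need two lemmas. The first holds for every $\beta\in(0,2)$.

**Lemma 3.2** *Assume (C2) or (C3). Let $J\subset(0,\infty)$ and $I\subset[a,b]$ be compact, and suppose that $\tau_n\in J$ for $n\ge n_0$. If a continuous function $\xi:I\to[0,1]$ satisfies*
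$$P(\tau s)<P(\tau a)^{1-\xi(s)}P(\tau b)^{\xi(s)}\qquad(\tau\in J,\ s\in I),$$
*then $\nu_n(I)\to0$.*

*Proof* By compactness, there are $q<1$ and neighborhoods $N_a,N_b$ of $a,b$ such that
$$P(\tau s)\le q\,P(\tau s')^{1-\xi(s)}P(\tau s'')^{\xi(s)}\qquad(\tau\in J,\ s\in I,\ s'\in N_a,\ s''\in N_b).$$
Both neighborhoods have $\nu_{n_0}$-measure at least some $m>0$. Put $\Pi_n(s)=\prod_{i=n_0}^{n-1}P(\tau_is)^j$ and $Z_n=\int\Pi_n\,d\nu_{n_0}$, so that $\nu_n=\Pi_n\nu_{n_0}/Z_n$. Each neighborhood contains a point where $\Pi_n\le Z_n/m$. Using these two points, we get $\Pi_n\le q^{j(n-n_0)}Z_n/m$ on $I$. ∎

The second lemma prevents the step size from crossing a level $c$ from below. This is where $\beta\ge1$ is needed. We write $x=cs$ for the rescaled spectral variable.

**Lemma 3.3** *Let $k\le1$ and $0<c<\sigma/a$. Let $\nu$ be a probability measure on $[a,b]$ with $\theta:=T(\nu)/c\le1$. If $ca+\sigma<1$, assume also that $\nu$ gives no mass to $\{\sigma\le x\le1-ca\}$. Then*
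$$Q:=\int(x^j-\alpha)P(\theta x)^j\,d\nu\ge0,$$
*and $Q>0$ if $\theta<1$ or $ca+\sigma<1$.*

*Proof* Put $v=\max\{\sigma,\,1-ca,\,1/(2\theta)\}$. Almost every $x>\sigma$ satisfies $x\ge\max\{\sigma,1-ca\}$. For such $x$ we have $P(\theta x)\ge P(\theta v)$, because either $\theta v=1/2$ or $1/2\le\theta v\le\theta x$.

If $x\le\sigma$, then $x\le v$ and $x+v\ge1$. By (2.1) and (2.2),
$$P(\theta x)-P(\theta v)=k\theta(v-x)\big(1-\theta(x+v)\big)\le k\theta v(1-\theta)\le(1-\theta)P(\theta v).$$
Since $\int x^jd\nu=\alpha\theta^{-j}$, we obtain
$$\frac{Q}{P(\theta v)^j}\ge\int(x^j-\alpha)\,d\nu-\big((2-\theta)^j-1\big)\int(\alpha-x^j)_+\,d\nu\ge\alpha\big(\theta^{-j}-(2-\theta)^j\big).$$
The right side is nonnegative, and it is positive for $\theta<1$.

Finally, let $\theta=1$ and $ca+\sigma<1$. Then $ca<1/2$ and $v=1-ca$. As $\int x^jd\nu=\sigma^j$ and there is no mass on $[\sigma,v]$, the set $\{x>v\}$ has positive mass. There $P(x)>P(v)$, so the first inequality in the last display is strict. ∎

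*Proof of Theorem 3.3* Here $k\le1$, and every exact step is at most $1/\mu$. Thus backtracking with $\delta\ge1/\mu$ gives
$$\ell^2T_n\le\tau_n\le T_n,\tag{3.12}$$
while the exact search gives (3.12) with $\ell=1$.

Consider any sequence of runs, indexed by $i$, that have the same $a,k,\alpha,j$ and satisfy (3.12) with $\ell=\ell_i\to1$. We prove that
$$\lim_{i\to\infty}\ \limsup_{n\to\infty}|T_n^{(i)}-1|=0.\tag{3.13}$$
This implies (ii) by contradiction. Applied to one exact run repeated, it gives $\lambda_n\to\lambda_*$. We usually omit the index $i$, and we may assume $\tau_n\ge\underline\tau:=\sigma/(2b)$.

*Step 1. The steps cannot stay away from $1$ on one side.* Fix $c>1$ and take $i$ so large that $\ell_i^2c>1$. Suppose that $T_n>c$ for all large $n$. By (2.1) and Lemma 3.2 with $\xi=1$, the measures $\nu_n$ converge weakly to the point mass at $b$. Then $T_n\to\sigma/b<1$, a contradiction. So $T_n\le c$ infinitely often.

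Similarly, for $c<1$ we have $T_n\ge c$ infinitely often. Otherwise Lemma 3.2 with $\xi=0$ gives $T_n\to\sigma/a>1$.

*Step 2. A gap opens in the spectral measure.* Suppose that, along a subsequence of runs, $\limsup_nT_n^{(i)}\to\bar T>1$. Put $\bar s=1/\bar T-a<b$. We claim that there is $d>0$ such that, for large $i$,
$$\nu_n(I)\to0\quad\text{for every compact }I\subset(a,\bar s+d].\tag{3.14}$$
This is vacuous for small $d$ if $\bar s<a$. Otherwise, define
$$D(\tau,s)=\frac{\log P(\tau s)-\log P(\tau a)}{s-a},$$
extended continuously to $s=a$. By (2.1), $D$ has the sign of $\tau(s+a)-1$.

On the rectangle $[\underline\tau,\bar T]\times[a,\bar s]$, the function $D$ is therefore negative except at the corner $(\bar T,\bar s)$, where it vanishes. Moreover $D(\bar T,b)>0$. Hence $D(\tau,s)<\xi_0D(\tau,b)$ on this rectangle for some small $\xi_0\in(0,1)$.

By continuity, the inequality persists on $[\underline\tau,\bar T+d]\times[a,\bar s+d]$ for some $d\in(0,b-\bar s)$. Lemma 3.2 with $\xi(s)=\xi_0(s-a)/(b-a)$ proves (3.14).

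*Step 3. The upper bound.* Under the supposition of Step 2, choose $c\in(1,\bar T)$ with $1/c-a<\bar s+d$ and $ca+\sigma\ne1$. Note that $c<\sigma/a$. By Step 1, each run with large $i$ has arbitrarily large indices $n$ with $T_n\le c<T_{n+1}$. At such an index, with $\theta_i=\tau_n/c$,
$$\int(x^j-\alpha)P(\theta_ix)^j\,d\nu_n<0.\tag{3.15}$$
If $ca+\sigma<1$, the interval $[\sigma/c,\,1/c-a]$ lies in the interior of an interval $I$ as in (3.14). In that case we choose the index $n=n_i$ so that also $\nu_n(I)<1/i$.

Pass to a subsequence along which these measures converge weakly to $\nu$. By (3.12), $\theta_i\to\theta=T(\nu)/c\le1$. Lemma 3.3 applies to $\nu$, while (3.15) gives $Q\le0$. Hence $\theta=1$ and $ca+\sigma>1$.

For large $i$ we then have $\theta_i(ca+\sigma)>1$. By (2.1), the difference $P(\theta_ix)-P(\theta_i\sigma)$ has the sign of $x-\sigma$ for all $x\ge ca$. So the integral in (3.15) is at least
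$$P(\theta_i\sigma)^j\int(x^j-\alpha)\,d\nu_n,$$
which is nonnegative because $T_n\le c$. This contradiction proves $\limsup_i\limsup_nT_n^{(i)}\le1$.

*Step 4. The lower bound.* Let $I\subset(a,b)$ be compact. Then $\tau(s+a)<1$ for $s\in I$ and $\tau\le1+d'$, if $d'>0$ is small. Step 3 and Lemma 3.2 with $\xi=0$ give $\nu_n(I)\to0$ in every run with large $i$.

Fix $c\in(\sigma/b,1)$ and suppose that $\liminf_nT_n<c$ in infinitely many runs. By Step 1, these runs have arbitrarily large indices with $T_n\ge c>T_{n+1}$. A diagonal selection gives a weak limit $\nu$ carried by $\{a,b\}$ such that
$$c\le T(\nu)\le1,\qquad T(\nu^+)\le c,$$
where $\nu^+$ is the normalization of $P(T(\nu)s)^j\nu$. Both atoms of $\nu$ have positive mass, since $\sigma/b<T(\nu)<\sigma/a$.

If $T(\nu)=1$, then $\nu^+=\nu$. If $T(\nu)<1$, then (2.1) shows that mass moves from $b$ to $a$, so $T(\nu^+)>T(\nu)$. In both cases $T(\nu^+)>c$, a contradiction. This proves (3.13).

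For an exact run, $\tau_n\to1$, and by Step 4 the measures $\nu_n$ concentrate on $\{a,b\}$. Therefore
$$\frac{\|Mu_{n+1}\|^2}{\|Mu_n\|^2}=\int P(\tau_ns)^jd\nu_n\to(1-kab)^j=\rho_*^2.\qquad∎$$

**Remark 3.2** In the setting of Theorem 3.3(i) under (C2), the convergence factor is exactly
$$\rho_*=\Big(1-\frac{(2-\beta)^2\kappa^2}{(1+\kappa^2)^2}\Big)^{1/2}.$$
It does not depend on $\eta$ and increases with $\beta$. So the choice $\beta=1.5$, which helps in the examples of [4], asymptotically multiplies the iteration count by about four on an ill-conditioned bilinear game, compared with $\beta=1$.

### 3.4 Loss of stability for small $\beta$

Under (C2), put
$$\chi=1-\frac{k(\alpha-a)(b-\alpha)}{\alpha(1-kab)}.$$

**Theorem 3.4** *Assume (C2) with $\dim\mathcal H<\infty$. Let $\mu<L$ be the extreme nonzero singular values of $S$, let $a<\alpha<b$, and use the exact search.*

*(i) If $\chi>-1$, then $\lambda_n\to\lambda_*$ for a nonempty open set of starting points.*

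*(ii) If $\chi<-1$, then for Lebesgue almost every $u_0$ the sequence $\{\lambda_n\}$ has no limit and $\|u_n-p\|=o(\rho_*^n)$. For the same $u_0$, every constant step size gives $\inf_n\|u_n-p\|/\rho_*^n>0$.*

*(iii) If $\beta\ge2-\sqrt2$, then $\chi>-1$. If $\beta<2-\sqrt2$, then for every sufficiently small $\eta$ we have $a<\alpha<b$ and $\chi<-1$ for all sufficiently large $\kappa$.*

*Proof* We begin with (iii). The inequality $a<\alpha<b$ is equivalent to $ab<\alpha(1-\alpha)$. A rearrangement shows that $\chi+1$ has the sign of $2\alpha-kH$, where
$$H=\alpha(1-\alpha)-ab(1-2\alpha).$$
If $\alpha\ge1/2$, then $H\le2\alpha^2(1-\alpha)\le\alpha/2$. If $\alpha<1/2$ and $\alpha\le2ab$, then again $H\le\alpha/2$. Since $k<4$, we conclude that
$$\chi\le-1\quad\Longrightarrow\quad 2ab<\alpha<1/2.\tag{3.16}$$
For $\alpha<1/2$ we have $H<\alpha$. Hence $\chi>-1$ whenever $k\le2$, that is, whenever $\beta\ge2-\sqrt2$.

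As $\kappa\to\infty$, we have $a\to0$ and $\chi\to1-k(1-\alpha)$. This limit is below $-1$ if $k>2$ and $\eta$ is small. Thus (iii) holds.

Now let $a=s_1<\dots<s_N=b$ be the distinct nonzero eigenvalues of $A$ in the normalized variable. Identify $\nu_n$ with a point $r$ of the probability simplex in $\mathbb R^N$. The iteration becomes
$$F(r)_i=\frac{r_iP(T(r)s_i)}{\sum_lr_lP(T(r)s_l)}.$$
This map is real analytic near the simplex, within its affine hull. It fixes the point $r^*$ carried by $\{a,b\}$ with $r_N^*=(\alpha-a)/(b-a)$, and $T(r^*)=1$.

The derivative $DF(r^*)$ is triangular. The coordinates with $1<i<N$ contribute the eigenvalues $P(s_i)/P(a)\in(0,1)$. On the invariant edge joining the two extreme vertices, use the coordinate $\zeta=\log(r_N/r_1)$. There the map is
$$\zeta\mapsto\zeta+\log\frac{P(Tb)}{P(Ta)},$$
and at $r^*$ we have
$$\frac{dT}{d\zeta}=-\frac{(\alpha-a)(b-\alpha)}{\alpha(b-a)},\qquad\frac{d}{dT}\log\frac{P(Tb)}{P(Ta)}=\frac{k(b-a)}{1-kab}.$$
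So the remaining eigenvalue is $\chi$, and $\chi<1$. If $\chi>-1$, then $r^*$ attracts a neighborhood, which proves (i).

Let $\chi<-1$. We use the null-set argument familiar from saddle-point avoidance [16]. By Lemma 2.1, every orbit that converges to $r^*$ eventually enters a fixed null set. The analytic function $\det DF$ is nonzero at $r^*$, so it vanishes only on a null set. Consequently, preimages of null sets under $F$ are null, and the points attracted to $r^*$ form a null set.

The squared norms of the components of $Mu_0$ in the eigenspaces of $A$ have a joint density whenever $u_0$ has a density. Hence, for almost every $u_0$, all coordinates of $\nu_0$ are positive and $\nu_n\not\to r^*$.

Suppose that $\{\lambda_n\}$ converges for such a point. Step 1 in the proof of Theorem 3.3 did not use $k\le1$, and it shows that $\tau_n\to1$. Lemma 3.2 with $\xi=0$ then removes the intermediate eigenvalues, so $\nu_n\to r^*$. This is a contradiction.

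By (3.16), Theorem 3.2(ii) applies and gives $\|u_n-p\|=o(\rho_*^n)$. With a constant step, one of the two nonzero extreme components of $u_n-p$ has its norm multiplied by a fixed factor that is at least $\rho_*$. This proves the last assertion of (ii). ∎

## 4 Examples

The values in this section come from the formulas above; they are not the output of simulations.

**Example 4.1** (Sharpness) On $\mathbb R^4$, let $S=\operatorname{diag}(\mu E,LE)$, where $E$ is the rotation through a right angle, and let $2ab<\alpha\le1/2$. Choose $u_0$ so that the second block carries the fraction $(\alpha-a)/(b-a)$ of $\|Mu_0\|^2$. The exact search then takes $\lambda_n=\lambda_*$ for all $n$, and $W_{n+1}=\rho_*^2W_n$. So the factor $\rho_*$ in Theorem 3.2(ii) is attained.

For $\beta=1$, formula (3.9) gives
$$\sum_{n\ge0}\|Mu_n\|^2=\frac{(\mu^2+L^2)d_0^2}{1-\alpha},\qquad\|Mu_0\|^2=ab\,\frac{(\mu^2+L^2)d_0^2}{1-\alpha}.$$
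As $\kappa\to\infty$, the ratio of the two sides of (3.4), with $m=0$ and $\ell=1$, tends to one. The leading constant in Theorem 3.1 is therefore optimal.

**Example 4.2** (The role of $\beta$) Take a finite-dimensional bilinear game with $\kappa=10$, and use the exact search with $\eta=0.2$, the tolerance of [4, Example 4.1]. For almost every starting point we obtain the following.

| $\beta$ | $\alpha$ | $\lambda_*L$ | $\rho_*^2$ | $\chi$ | Long-run behavior |
|---|---|---|---|---|---|
| $3/2$ | $5/17$ | $0.574$ | $0.9975$ | $0.83$ | $\lambda_n\to\lambda_*$, factor $\rho_*$ |
| $1$ | $1/9$ | $0.995$ | $0.9902$ | $0.19$ | $\lambda_n\to\lambda_*$, factor $\rho_*$ |
| $1/4$ | $25/273$ | $2.633$ | $0.9700$ | $-1.53$ | no limiting step, error $o(\rho_*^n)$ |

For $\beta=1$, bounding each step separately guarantees only $\lambda_nL\ge1/3$ and a squared factor of about $0.9990$. The true asymptotic iteration count is about ten times smaller than this guarantee.

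## 5 Conclusions

We determined the long-run behavior of the Armijo rule (1.2) on unconstrained bilinear games over explicit parameter ranges. On those ranges the exact search matches the best constant step size, and for $\beta\ge1$ it converges to that step size whatever the tolerance. The equilibrium can become unstable only for $\beta<2-\sqrt2$, and in finite dimensions this instability makes the method faster from almost every starting point. For general monotone Lipschitz operators with $\beta=1$ and a two-sided search, a small tolerance costs only a transient in the residual bound.

Three questions remain open. For $2-\sqrt2\le\beta<1$ we proved only local convergence of the step sizes. In the unstable regime we proved the estimate $o(\rho_*^n)$, but not a smaller geometric factor. Finally, our results do not cover active constraints or the inertial and viscosity terms of [4].

## References

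1. Korpelevich, G.M.: The extragradient method for finding saddle points and other problems. Èkonom. i Mat. Metody 12, 747–756 (1976)
2. Censor, Y., Gibali, A., Reich, S.: The subgradient extragradient method for solving variational inequalities in Hilbert space. J. Optim. Theory Appl. 148, 318–335 (2011)
3. Khobotov, E.N.: Modification of the extra-gradient method for solving variational inequalities and certain optimization problems. USSR Comput. Math. Math. Phys. 27(5), 120–127 (1987)
4. Tan, B., Qin, X., Cho, S.Y.: Revisiting subgradient extragradient methods for solving variational inequalities. Numer. Algorithms 90, 1593–1615 (2022)
5. Cai, G., Dong, Q.L., Peng, Y.: Strong convergence theorems for solving variational inequality problems with pseudo-monotone and non-Lipschitz operators. J. Optim. Theory Appl. 188, 447–472 (2021)
6. Akaike, H.: On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. Ann. Inst. Statist. Math. 11, 1–16 (1959)
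7. Pronzato, L., Wynn, H.P., Zhigljavsky, A.A.: Asymptotic behaviour of a family of gradient algorithms in $\mathbb R^d$ and Hilbert spaces. Math. Program. 107, 409–438 (2006)
8. Dai, Y.H., Yang, X.Q.: A new gradient method with an optimal stepsize property. Comput. Optim. Appl. 33, 73–88 (2006)
9. van den Doel, K., Ascher, U.: The chaotic nature of faster gradient descent methods. J. Sci. Comput. 51, 560–581 (2012)
10. Hall, G.: Equilibrium states of Runge–Kutta schemes. ACM Trans. Math. Software 11, 289–301 (1985)
11. Zhang, G., Yu, Y.: Convergence of gradient methods on bilinear zero-sum games. In: ICLR (2020)
12. Wu, Y., Zheng, W., Cai, Y., Luo, H.: Accelerating min-max optimization via power-law stepsizes. arXiv:2606.01764 (2026)
13. Shen, L., Kılınç-Karzan, F.: Parameter-free non-ergodic extragradient algorithms for solving monotone variational inequalities. arXiv:2604.07662 (2026)
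14. Shub, M.: Global Stability of Dynamical Systems. Springer, New York (1987)
15. Gorbunov, E., Loizou, N., Gidel, G.: Extragradient method: $O(1/K)$ last-iterate convergence for monotone variational inequalities and connections with cocoercivity. In: AISTATS (2022)
16. Lee, J.D., Simchowitz, M., Jordan, M.I., Recht, B.: Gradient descent only converges to minimizers. In: COLT (2016)
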